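# COUNTING SENSORS THAT DIE AS THEY TRANSMIT: THE $N^{3/4}$ THRESHOLD AND ITS LARGE DEVIATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Budianu and Tong [1] found that on the order of $\sqrt N$ packets suffice to count $N$ equally likely sensors, provided none fails during the collection. We ask what happens when the collected packets themselves drain the batteries. Battery sizes are i.i.d. with an unknown law, deaths are unannounced, and only the order of the received IDs is observed. If a fixed positive fraction of the sensors survives the first packet, the threshold moves to $N^{3/4}$. Above it a closed-form estimator is consistent, and below it no estimator works for all battery laws. Estimators that use only multiplicities, as Good-Turing does, can fail even after any fixed fraction $\beta<1$ of the sensors has been heard. For sample sizes of order strictly between $N^{3/4}$ and $N$, and a fixed battery law that allows four packets, we find the optimal exponent for missing $N$ by a factor $c\neq1$, except at two critical values of $c$. Its order is $\beta^2$, $\beta^3$ or $\beta^4$.

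## 1. INTRODUCTION

This paper studies how many packets a mobile access point needs in order to count the operating sensors of a network. In [1], packets are drawn uniformly with replacement from $N$ sensors, and $N$ is estimated through the Good-Turing formula [2]. The analysis there places a phase transition at $\sqrt N$ packets. It also shows that, with $\beta N$ packets and small $\beta$, the large deviations exponent for an error by a factor $c$ is asymptotically
$$\beta^2\,\frac{c-1-\log c}{2c}.\tag{1}$$
The same estimator appears in [3] and is developed in [4]. Gao and Yiu [5] proved moderate deviations and deviation inequalities for it, and Chatterjee, Diaconis and Holmes [6] gave finite-sample bounds. These results concern populations that sampling does not change.

Battery exhaustion, however, is a main reason for counting, and transmission uses the battery. A sensor heard only once may have spent its last energy on that packet. How many packets are needed if the operator does not know how often this happens?

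Let $q_1$ be the probability of surviving the first packet. When $m\ll N$ sensors have been heard, there are about $q_1m^2/(2N)$ repeats, so their number reveals only $N/q_1$. Their positions carry a further signal of relative size $m/N$. This suggests that the governing quantity is
$$I\triangleq q_1m^4/N^3 .$$
We prove that, for $m=o(N)$ and an unknown battery law, consistent estimation is possible exactly when $I\to\infty$ (Theorem 1). The order of arrival, which is irrelevant in [1], becomes indispensable (Proposition 2). The same threshold holds if sensors may slow down as well as die (Proposition 3). Theorem 2 gives the optimal error exponent for a fixed battery law, under the restrictions in the abstract. For overestimation with unlimited batteries it reduces to (1).

The closest earlier models come from capture-recapture. Hwang, Chao and Yip [7] allow an unknown time effect and a common change of rate after the first capture, and so also draw information from the order of captures. See [8] for extensions. The one-inflated model of [9] corresponds to batteries of size $1$ or $\infty$. When first arrivals carry time stamps and have a constant unknown rate per individual, Berchenko [10] locates the detection boundary at $N^{2/3}$. Like [1], we use no time stamps. To our knowledge, neither the threshold nor the exponents for an arbitrary battery law have been determined before.

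## 2. THE GOOD-TURING ESTIMATOR WITH FINITE BATTERIES

A *network* $(N,\mathbf q)$ starts with $N$ live sensors. Each packet comes from a uniformly chosen live sensor. After its $k$th packet a sensor survives with probability $q_k$, independently of everything else. The sequence $\mathbf q$ is unknown and arbitrary, except that $q_1>0$. This is the same as having i.i.d. battery sizes, measured in received packets. Put $Q_k\triangleq q_1\cdots q_k$ and $Q_0\triangleq1$.

IDs can only be compared for equality, so we rename them in order of first appearance. The collection stops when the $(m+1)$st distinct sensor is heard, and that last packet is discarded. We assume $2\le m<N$ and write
$$\beta\triangleq m/N,\qquad U\triangleq N-m .$$
When $j$ sensors have been heard, the next packet is new with probability at least $1-j/N$. Hence
$$\mathbb E[\text{number of repeated packets}]\le m^2/(N-m).\tag{2}$$
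Thus, as $\beta\to0$, the collection uses $m(1+o(1))$ packets in probability, and $N(1-o(1))$ sensors are still alive at its end.

We use the classical Poisson embedding [11]. Give the sensors independent Poisson clocks of rate one, and let each transmit at its rings until it dies. The order of the packets then has the law above. Let $\tau_1<\tau_2<\cdots$ be the ordered first-ring times. For $1\le a\le m$, the sensor first heard at $\tau_{m+1-a}$ is said to have *age* $a$. Ages are observed, while times are not. We have
$$V_a\triangleq\tau_{m+1}-\tau_{m+1-a}=\sum_{i=1}^a\frac{\zeta_i}{U+i-1},\tag{3}$$
with independent standard exponentials $\zeta_i$.

Let $K_a$ be the number of packets from the sensor of age $a$. Given $V=(V_a)$, the $K_a$ are independent and
$$\mathbb P\{K_a>k\mid V\}=Q_k\,\pi_k(V_a),\qquad \pi_k(v)\triangleq\mathbb P\{\mathrm{Poisson}(v)\ge k\}.\tag{4}$$
The products for $\mathbb Ee^{-V_a}$ and $\mathbb Ee^{-2V_a}$ telescope, which gives
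$$\mathbb Ee^{-V_a}=\frac U{U+a},\qquad \operatorname{Var}e^{-V_a}=\frac{Ua}{(U+a)^2(U+a+1)}\le\frac{\beta^2}a .$$
Therefore $Y_a\triangleq\mathbf 1\{K_a\ge2\}$ satisfies
$$\mathbb EY_a=\frac{q_1a}{U+a}\le q_1\beta .\tag{5}$$
For constants $|z_a|\le1$, conditioning on $V$ and applying Minkowski's inequality gives
$$\operatorname{Var}\sum_az_aY_a\le q_1\beta m+\Big(q_1\sum_a\frac\beta{\sqrt a}\Big)^2\le5q_1\beta m.\tag{6}$$

For a sample of $n$ packets with $S_1$ singletons, the estimator of [1] is $\hat N=mn/(n-S_1)$. Here
$$n-S_1=2\sum_aY_a+\sum_a(K_a-2)_+ .$$
Fix $q_1$, and let $\beta\to0$ and $N\beta^2\to\infty$. By (5) and (6), the first term is asymptotic to $q_1N\beta^2$ in probability. The second has mean at most $\sum_a\mathbb EV_a^2/2=O(N\beta^3)$. Thus $\hat N/N\to1/q_1$ in probability: the weaker the batteries, the larger the network appears.

## 3. ESTIMATION FROM THE ORDER OF ARRIVAL

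By (5), $(U+a)Y_a$ has mean $q_1a$, so weights orthogonal to $a$ eliminate $q_1$. Take $\bar a\triangleq(2m+1)/3$ and $w_a\triangleq\bar a-a$. Then $|w_a|\le m$ and
$$\sum_aaw_a=0,\qquad\sum_aaw_a^2=\frac{(m-1)m(m+1)(m+2)}{36}\ge\frac{m^4}{36}.\tag{7}$$
Define the affine function $Z(x)\triangleq\sum_aw_a(x-m+a)Y_a$. Equations (5) and (7) give
$$\mathbb EZ(x)=q_1(x-N)\sum_a\frac{aw_a}{U+a}=q_1(x-N)\sum_a\frac{aw_a^2}{(U+a)(U+\bar a)}.\tag{8}$$
Our estimator is the root of $Z$:
$$\tilde N\triangleq m-\frac{\sum_aaw_aY_a}{\sum_aw_aY_a},\tag{9}$$
with $\tilde N=\infty$ if the denominator is not positive. It depends only on the ages of the singletons.

To guard against overestimation, we also use ratios of successive counts, in the spirit of [2]. Let $G_k$ be the number of sensors heard at least $k$ times, and set
$$M_k\triangleq\frac{mG_k}{(k+1)G_{k+1}},\qquad N^*\triangleq\min\{\tilde N,M_1,M_2,M_3\},$$
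with $M_k=\infty$ if $G_{k+1}=0$. We will see that $M_k$ estimates $N/q_k\ge N$.

## 4. PERFORMANCE ANALYSIS

### 4.1. The Divergence Between Two Networks

The deaths are hidden, so the observed process has a complicated likelihood. Its one-step odds can nevertheless be approximated uniformly over all histories.

**Lemma 1** *Let $t\le n\le N/2$, and let $h$ be a possible history of $t-1$ packets, of which $R$ are repeats. Suppose sensor $x$ appears $k$ times in $h$, last in position $s_x$. Then, with an absolute implied constant,*
$$o_x\triangleq\frac{\mathbb P\{\text{packet }t\text{ is from }x\mid h\}}{\mathbb P\{\text{packet }t\text{ is new}\mid h\}}=\frac{q_k}N\exp\Big(\frac{s_x-R+q_k(t-s_x)}N+O\Big(\frac{n^2}{N^2}+\frac1N\Big)\Big).$$

*Proof:* For each sensor $y$ appearing $k_y\ge1$ times in $h$, let $\xi_y$ indicate that it died at its last packet. The number dead before packet $u$ is $d_u=\sum_y\xi_y\mathbf 1\{s_y<u\}$. Up to a factor depending only on $h$, the joint probability of $(h,\xi)$ is
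$$\prod_yq_{k_y}^{1-\xi_y}(1-q_{k_y})^{\xi_y}\prod_{u=1}^{t-1}\frac1{N-d_u}.$$
Let $S=t-1-R$. Given $(h,\xi)$, packet $t$ is from $x$ with probability $(1-\xi_x)/(N-d_t)$, and is new with probability $(N-S)/(N-d_t)$. Hence
$$o_x=\nu\{\xi_x=0\}/(N-S),$$
where $\nu$ is the probability law proportional to the weight above, with its last product extended to $u=t$.

Fix the other coordinates of $\xi$. Changing $\xi_x$ from $0$ to $1$ multiplies that product by
$$\Lambda=\prod_{u=s_x+1}^t\frac{N-d_u}{N-d_u-1}=\exp\Big(\frac{t-s_x}N+O\Big(\frac{n^2}{N^2}\Big)\Big),$$
because $0\le d_u<n$. The conditional $\nu$-probability of $\xi_x=0$ is therefore
$$\frac{q_k}{q_k+(1-q_k)\Lambda}=q_k\exp\Big(-\frac{(1-q_k)(t-s_x)}N+O\Big(\frac{n^2}{N^2}\Big)\Big).$$
Average over the other coordinates, and multiply by $1/(N-S)=N^{-1}\exp(S/N+O(n^2/N^2))$. □

Define $\psi(y)\triangleq(y-1-\log y)/y$ for $y>1$, and $\psi(y)\triangleq0$ for $y\le1$. The exponent that will replace (1) is
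$$J(\beta,c)\triangleq\frac{Q_1\psi(cq_1)}2\beta^2+\frac{Q_2\psi(cq_2)}6\beta^3+\Big[\frac{Q_3\psi(cq_3)}{24}+\frac{q_1}{72}\Big(1-\frac1c\Big)^2\Big]\beta^4.\tag{10}$$

**Lemma 2** *Fix $r>0$, $r\ne1$, and put $N'=\lfloor rN\rfloor$. Let $n\ge\sqrt N$ and $b\triangleq n/N\to0$. If $r>1$, assume that $\mathbf q$ is fixed and $rq_1\ne1$. If $r<1$, then $\mathbf q$ may vary with $N$. There is a network $(N',\mathbf q')$, with $q'_k=(1+o(1))\min\{1,rq_k\}$, such that the laws of the first $n$ packets satisfy*
$$D(\mathbb P'\|\mathbb P)\le(1+o(1))\,NJ(b,r),$$
*where $D$ is the Kullback-Leibler divergence.*

*Proof:* Put $\Delta=1/N'-1/N$ and define $q'_k/N'=\rho_kq_k/N$, where
$$\rho_k=\min\{1,N/(N'q_k)\},\qquad\text{except that }\rho_1=e^{-\Delta n/3}\text{ if }rq_1<1 .$$
For large $N$ all $q'_k\le1$, and the two networks have the same possible histories. By Lemma 1, a sensor heard $k$ times, with $q_k>0$, has
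$$\log\frac{o'_x}{o_x}=\log\rho_k+\Delta(s_x-R)+(\rho_k-1)\frac{q_k(t-s_x)}N+O(b^2).\tag{11}$$

Let $\phi(y)=y\log y-y+1\ge0$, $\Sigma=\sum_xo_x$ and $\Sigma'=\sum_xo'_x$. Since $\log y\le y-1$, the conditional divergence of packet $t$ is
$$\frac1{1+\Sigma'}\sum_xo'_x\log\frac{o'_x}{o_x}+\log\frac{1+\Sigma}{1+\Sigma'}\le\sum_xo_x\,\phi(o'_x/o_x).$$
By the chain rule, $D(\mathbb P'\|\mathbb P)\le\sum_kD_k$, where
$$D_k=\mathbb E'\sum_{t\le n}\ \sum_{x:\,k_x=k}o_x\,\phi(o'_x/o_x).$$

Let $G_k(t)$ count the sensors heard at least $k$ times before packet $t$. Both $o_x$ and $o'_x$ are at most $(1+O(b))q_k/N$. Hence
$$\mathbb E'G_{k+1}(t)\le(1+O(b))\frac{q_k}N\sum_{u<t}\mathbb E'G_k(u).$$
Starting from $G_1(t)\le t$, we obtain
$$\mathbb E'G_k(t)\le(1+O(b))\frac{Q_{k-1}t^k}{k!\,N^{k-1}},\qquad k\le4.$$
The ratios $o'_x/o_x$ are bounded, so $\sum_{k\ge4}D_k=O(q_1Nb^5)$. For $k\le3$, (11) gives
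$$D_k\le(1+o(1))\frac{Q_kNb^{k+1}}{(k+1)!}\,\phi\big(\rho_ke^{O(b)}\big).$$
If $rq_k>1$, the last factor tends to $\phi(1/(rq_k))=\psi(rq_k)$. If $k\in\{2,3\}$ and $rq_k\le1$, it is $O(b^2)$, and then $D_k=O(q_1Nb^5)$.

It remains to bound $D_1$ when $rq_1<1$. In this case (11) equals $\Delta(s_x-n/3-R)+O(b^2)$, which is $O(b)$. As $\phi(e^\delta)=\delta^2/2+O(|\delta|^3)$,
$$\phi(o'_x/o_x)=\tfrac12\Delta^2(s_x-n/3)^2+O(b^3+bR/N).$$
Each packet is a repeat with probability at most $n/N'$, so $\mathbb E'R=O(nb)$. Different sensors have different positions $s_x<t$. Thus
$$D_1\le(1+O(b))\frac{q_1}N\Big[\frac{\Delta^2}2\sum_{s<t\le n}\Big(s-\frac n3\Big)^2+O(n^2b^3)\Big].$$
Since $\int_0^1(1-y)(y-\frac13)^2dy=\frac1{36}$, this equals $(1+o(1))\,q_1(1-1/r)^2Nb^4/72$. Summing the contributions proves the lemma. □

We will combine Lemma 2 with a standard consequence of data processing: for every event $E$,
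$$\mathbb P'(E)\log\frac1{\mathbb P(E)}\le D(\mathbb P'\|\mathbb P)+\log2.\tag{12}$$

### 4.2. On the Number of Samples Needed

An estimator $T$ is *consistent* along a sequence $(N,m,\mathbf q)$ if $T/N\to1$ in probability.

**Proposition 1** *There is an absolute constant $C$ such that, for all $2\le m<N$, all $\mathbf q$ and $0<\varepsilon\le1$,*
$$\mathbb P\{|\tilde N-N|\ge\varepsilon N\}\le\frac C{\varepsilon^2I}.$$

*Proof:* Let $x_\pm=(1\pm\varepsilon)N$. By (7) and (8), $\pm\mathbb EZ(x_\pm)\ge\varepsilon q_1m^4/(36N)$. The coefficients of the $Y_a$ in $Z(x_\pm)$ have modulus at most $2mN$, so (6) gives $\operatorname{Var}Z(x_\pm)\le20q_1Nm^4$. By Chebyshev's inequality, $Z(x_-)<0<Z(x_+)$ outside an event of probability at most $40\cdot36^2/(\varepsilon^2I)$. When these inequalities hold, $Z$ has positive slope and its root lies in $(x_-,x_+)$. □

**Theorem 1** *Let $\beta\to0$, and allow $\mathbf q$ to depend on $N$.*

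*(a) If $I\to\infty$, then $\tilde N$ is consistent.*

*(b) If $I$ is bounded and $0<c<1$, there are $q'_k=(c+o(1))q_k$ such that no estimator is consistent for both $(N,\mathbf q)$ and $(\lfloor cN\rfloor,\mathbf q')$. If $I\to0$, the total variation distance between their samples tends to zero.*

*Proof:* Part (a) follows from Proposition 1. For (b), apply Lemma 2 with $r=c$ and $n=\max\{2m+2,\lceil\sqrt N\rceil\}$. The divergence is $O(I)+o(1)$. By (2), both collections stop within $n$ packets with probability tending to one. Pinsker's inequality now gives the last claim.

If $T$ were consistent for both networks, the event
$$E=\{\text{the collection stops within }n\text{ packets, and }T<(1+c)N/2\}$$
would have $\mathbb P(E)\to0$ and $\mathbb P'(E)\to1$. This contradicts (12). □

Part (b) includes the network of [1], where $q_k\equiv1$. With $o(N^{3/4})$ packets, it cannot be distinguished from a network of half its size with weak batteries.

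Without the order of arrival, much larger samples are still insufficient.

**Proposition 2** *Let $m\to\infty$ and $\limsup\beta<c<1$. For every $\mathbf q$ there are laws $\mathbf q'$, with $q'_1/q_1$ bounded away from zero, such that no function of the unordered multiplicities is consistent for both $(N,\mathbf q)$ and $(\lfloor cN\rfloor,\mathbf q')$.*

*Proof:* Given $\tau_{m+1}=\tau$, the unordered multiplicities form an i.i.d. sample of size $m$. Each is the minimum of a battery size and an independent $\mathrm{Poisson}(\tau)$ variable conditioned to be positive. Call this law $p_{\tau,\mathbf q}$. Its mass above $k$ is $\prod_{j\le k}q_jf_j(\tau)$, where $f_j=\pi_{j+1}/\pi_j$. Each $f_j$ is increasing, because
$$\frac1{1-f_j(\tau)}=\sum_{i\ge0}\frac{j!\,\tau^i}{(j+i)!}.$$

Let $t_0=\mathbb E\tau_{m+1}=\sum_{j=0}^m(N-j)^{-1}$, and let $t'_0>t_0$ be the same sum with $\lfloor cN\rfloor$ in place of $N$. Set $q'_j=q_jf_j(t_0)/f_j(t'_0)\le1$. Then
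$$p_{t_0,\mathbf q}=p_{t'_0,\mathbf q'}\triangleq p .$$
The numbers $t_0,t'_0$ are bounded and of the same order, and $f_1(\tau)\asymp\tau$ on bounded intervals. So $q'_1/q_1$ is bounded away from zero.

We have $\operatorname{Var}\tau_{m+1}=O(t_0^2/m)$. Hence, with probability at least $1/2$, $|\log(\tau_{m+1}/t_0)|\le C'/\sqrt m$ for a constant $C'$. The conditioned Poisson laws form an exponential family in $\log\tau$, with bounded variance for bounded $\tau$. For every $\tau$ in this range, data processing therefore gives $D(p^{\otimes m}\|p_{\tau,\mathbf q}^{\otimes m})=O(1)$.

Suppose that $E$ depends only on the unordered multiplicities and $\mathbb P(E)\to0$. Some $\tau$ in the range has $p_{\tau,\mathbf q}^{\otimes m}(E)\le2\mathbb P(E)$, so (12) gives $p^{\otimes m}(E)\to0$. The same implication holds for the second network. Consistency for both would thus make $\{T<(1+c)N/2\}$ and its complement both have vanishing $p^{\otimes m}$-probability, which is impossible. □

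The threshold persists in a wider model. Suppose that after its first packet a sensor's clock runs at a random rate $\sigma\in[0,1]$. These rates are i.i.d. with an unknown law of mean $q_1$. After its second packet the sensor may transmit at any rates in $[0,1]$. The battery model is a special case, so the obstruction in Theorem 1(b) remains.

Put $\ell=\lfloor m/3\rfloor$. Let $H_1$ count those of the first $\ell$ discovered sensors that are heard again before $\ell$ further discoveries. Let $H_2$ be the same count for the next $\ell$ sensors.

**Proposition 3** *In the wider model, $\ell H_1/(H_2-H_1)$ is consistent if $\beta\to0$ and $I\to\infty$.*

*Proof:* Given the first-ring times, the sensors are counted independently. The $j$th is counted with probability $F(W_j)$, where $W_j=\tau_{j+\ell}-\tau_j$ and $F(v)=1-\mathbb Ee^{-\sigma v}$. We have
$$q_1(1-v)\le F'(v)\le q_1,\qquad \mathbb EW_j=(1+O(\beta))\frac\ell N,\qquad\operatorname{Var}W_j=O\Big(\frac\ell{N^2}\Big).$$
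It follows that $\mathbb EH_i\sim q_1\ell^2/N$ and $\operatorname{Var}H_i\le\mathbb EH_i+O(q_1^2\ell^3/N^2)$.

To compare the means, couple $W_j$ and $W_{j+\ell}$ by building them from the same $\ell$ standard exponentials. Their ratio is then surely $1+(1+O(\beta))\ell/N$. The bounds on $F'$ give $\mathbb E(H_2-H_1)\sim q_1\ell^3/N^2$. The variance of $H_2-H_1$, divided by its squared mean, is $O(1/I)$, and the same holds for $H_1$. Chebyshev's inequality completes the proof. □

### 4.3. The Large Deviations Exponent

We return to the battery model. Let $\mathcal E_c(T)$ denote $\{T>cN\}$ for $c>1$, and $\{T<cN\}$ for $0<c<1$. Call $T$ *regular* if it is consistent along every sequence with $\beta\to0$, $N\beta^4\to\infty$ and $Q_3$ bounded away from zero.

**Proposition 4** *The estimators $\tilde N$ and $N^*$ are regular. Fix $c\ne1$ and $\mathbf q$ with $Q_3>0$, and let $\beta\to0$ and $N\beta^4\to\infty$. With $T=\tilde N$ for $c<1$ and $T=N^*$ for $c>1$,*
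$$\mathbb P(\mathcal E_c(T))\le\exp\big(-(1+o(1))NJ(\beta,c)\big).$$

*Proof:* Below, $\kappa$ denotes positive constants independent of $N$ and $m$.

*Step 1: the hidden times.* Let $\Omega(y)=\{\max_a|V_a-\mathbb EV_a|\le y\}$. We have $\mathbb Ee^{z(\zeta_i-1)}\le e^{z^2}$ for $|z|\le1/2$. For $y\le\beta\le1/2$, (3) and Doob's inequality therefore give
$$\mathbb P(\Omega(y)^c)\le2\exp\big(-Ny^2/(16\beta)\big).$$
Take $\Omega_1=\Omega(\beta^{5/4})$ and $\Omega_2=\Omega(\beta^{9/4})\subset\Omega_1$. Their complements are negligible on the exponential scales $N\beta^2$ and $N\beta^4$, respectively.

On $\Omega_1$ we have $V_a=a/N+o(\beta)$ uniformly in $a$. By (4),
$$\mathbb E[G_k\mid V]=(1+o(1))\lambda_k,\qquad\lambda_k\triangleq Q_{k-1}N\beta^k/k!,\qquad k\le4,\tag{13}$$
uniformly in $\mathbf q$. Given $V$, each $G_k$ is a sum of independent indicators. Thus $q_kM_k/N\to1$ in probability for $k\le3$. With Proposition 1, this proves regularity.

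Since $|\mathbb EV_a-\log(1+a/U)|\le1/U=o(\beta^2)$, on $\Omega_2$ we also have, uniformly in $a$,
$$p_a\triangleq\mathbb E[Y_a\mid V]=\frac{q_1a}{U+a}+o(\beta^2).\tag{14}$$

*Step 2: the estimator $\tilde N$.* Work on $\Omega_2$. By (8) and (14), $\mathbb E[Z(m)\mid V]\sim-q_1m^4/(36N)$. The independent summands $aw_aY_a$ of $Z(m)$ are bounded by $m^2$ and have total variance $O(m^5\beta)$. Bernstein's inequality gives
$$\mathbb P\{Z(m)\ge0\mid V\}\le e^{-\kappa N\beta^2}.$$
When $Z(m)<0$ and $cN>m$, the event $\mathcal E_c(\tilde N)$ coincides with $\{\Theta>0\}$, where
$$\Theta\triangleq-\frac{c-1}{c^2N^2}Z(cN)=\sum_a\theta_aY_a,\qquad\max_a|\theta_a|=O(\beta).$$
Put $A=(1-1/c)^2I/36$. From (7), (8) and (14),
$$\sum_ap_a\theta_a=-(1+o(1))A,\qquad\sum_ap_a\theta_a^2=(1+o(1))A.\tag{15}$$
Consequently
$$\mathbb P\{\Theta>0\mid V\}\le\exp\sum_ap_a(e^{\theta_a}-1)=e^{-(1+o(1))A/2}.$$
Since $N^*\le\tilde N$, this proves the claim whenever $cq_k\le1$ for all $k\le3$. In particular it covers $c<1$.

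*Step 3: the ratios $M_k$.* Otherwise, let $k\le3$ be the first index with $cq_k>1$. Fix $\eta>0$ such that $y\triangleq(1+\eta)/(cq_k)<1$. If $M_k>cN$, then
$$G_k>(1+\eta)\lambda_k\qquad\text{or}\qquad G_{k+1}\le y\lambda_{k+1}.$$
On $\Omega_1$, the first event has conditional probability at most $e^{-\kappa\lambda_k}$. This is negligible, because $NJ=O(\lambda_{k+1})=o(\lambda_k)$. By (13), the second has conditional probability at most
$$y^{-y\lambda_{k+1}}\,\mathbb E[y^{G_{k+1}}\mid V]\le\exp\big(-(\phi(y)+o(1))\lambda_{k+1}\big).$$
Letting $\eta\to0$ settles the cases $k=1,2$.

For $k=3$, the bounds from $\tilde N$ and $M_3$ have the same order, so we use them together:
$$\mathbb P\{\Theta>0,\ G_4\le y\lambda_4\mid V\}\le y^{-y\lambda_4}\,\mathbb E[e^\Theta y^{G_4}\mid V].$$
The expectation is the product over $a$ of
$$1+p_a(e^{\theta_a}-1)+e^{\theta_a}(y-1)\,\mathbb P\{K_a\ge4\mid V\}.$$
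On $\Omega_2$, (13) and (15) therefore bound the probability by $\exp\big(-(1+o(1))(A/2+\phi(y)\lambda_4)\big)$. Letting $\eta\to0$ gives (10). □

Bahadur's change-of-measure argument [12], applied with Lemma 2, shows that these bounds cannot be improved.

**Theorem 2** *Fix $\mathbf q$ with $q_1q_2q_3>0$, and fix $c>0$ outside $\{1,1/q_1,1/q_2\}$. Let $\beta\to0$ and $N\beta^4\to\infty$. Every regular estimator $T$ satisfies*
$$\limsup\frac{-\log\mathbb P(\mathcal E_c(T))}{NJ(\beta,c)}\le1 .$$
*The ratio tends to $1$ for $T=\tilde N$ if $c<1$, and for $T=N^*$ if $c>1$.*

*Proof:* Take $r>c$ if $c>1$, and $r<c$ if $c<1$. Choose it close enough to $c$ that $rq_k$ and $cq_k$ lie on the same side of $1$ for $k=1,2$. Apply Lemma 2 with $n=\lceil m(1+\sqrt\beta)\rceil+1$.

Let $E$ be the event that $\mathcal E_c(T)$ occurs and the collection stops within $n$ packets. The network $(N',\mathbf q')$ has $Q'_3$ bounded away from zero. Regularity and (2) thus give $\mathbb P'(E)\to1$. By (12),
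$$-\log\mathbb P(\mathcal E_c(T))\le(1+o(1))NJ(\beta,r).$$
The polynomials $J(\cdot,r)$ and $J(\cdot,c)$ have the same lowest power of $\beta$, and its coefficient is continuous at $r=c$. Letting $r\to c$ proves the bound. Proposition 4 gives the equality statements. □

For unlimited batteries and $c>1$, the leading term of (10) is exactly (1). Thus $N^*$ matches the overestimation exponent of Good-Turing without knowing that the batteries are unlimited. For $c<1$, ignorance of the batteries lowers the exponent from order $\beta^2$ to $\beta^4(1-1/c)^2/72$, even when no sensor ever dies.

At the threshold itself the error probability has a nontrivial limit.

**Proposition 5** *Fix $\mathbf q$ and $c\ne1$. If $I\to L\in(0,\infty)$, then*
$$\mathbb P(\mathcal E_c(\tilde N))\to\Phi\big(-|1-1/c|\sqrt L/6\big),$$
*where $\Phi$ is the standard normal distribution function.*

*Proof:* We still have $\mathbb P(\Omega_2)\to1$ and $\mathbb P\{Z(m)<0\}\to1$, and (14) and (15) still hold. Given $V$, the summands of $\Theta$ are independent and tend uniformly to zero. By Lindeberg's theorem, $\Theta$ is asymptotically normal with mean $-A$ and variance $A$. Hence $\mathbb P\{\Theta>0\}-\Phi(-\sqrt A)\to0$. □

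## 5. NUMERICAL RESULTS

The figures below come from the asymptotic formulas, not from simulation. A battery law with $(q_1,q_2,q_3)=(1/2,\,2/3,\,4/5)$ displays every regime of Theorem 2.

| $c$ | leading term of $J(\beta,c)$ | statistics that determine it |
|---|---|---|
| 0.5 | $6.9\times10^{-3}\,\beta^4$ | $\tilde N$ |
| 1.2 | $1.9\times10^{-4}\,\beta^4$ | $\tilde N$ |
| 1.4 | $6.3\times10^{-4}\,\beta^4$ | $\tilde N$ and $M_3$ |
| 1.8 | $8.2\times10^{-4}\,\beta^3$ | $M_2$ |
| 3 | $1.6\times10^{-2}\,\beta^2$ | $M_1$ |

By Proposition 5, $\tilde N$ has limiting error probability $\varepsilon<1/2$ when
$$m\sim\Big(\frac{6\,\Phi^{-1}(1-\varepsilon)}{|1-1/c|\sqrt{q_1}}\Big)^{1/2}N^{3/4}.$$
For $c=1.12$, $\varepsilon=0.001$ and $q_1=1/2$, this is about $15.6\,N^{3/4}$. That value exceeds $N$ until $N$ is about $6\times10^4$. At this accuracy the formula is therefore informative only for much larger networks.

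## 6. CONCLUSIONS

When transmissions exhaust i.i.d. batteries of unknown law and only the order of the IDs is recorded, the threshold for counting from $o(N)$ packets is $(N^3/q_1)^{1/4}$. Multiplicities alone cannot attain it, but the ages of the singletons do. Above the threshold, for a fixed law with $q_1q_2q_3>0$, the optimal exponent is asymptotically (10). We have not determined it at $c=1/q_1$ and $c=1/q_2$, or for fixed positive $\beta$.
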